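\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{Finding Steady States of Reversible Reaction Networks via a Levenberg--Marquardt Method of Polynomial Average Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levenberg--Marquardt methods are used to compute moiety conserved steady states of biochemical reaction networks, but their global theory only guarantees a stationary point of a merit function. We give a Levenberg--Marquardt method that converges with probability one to a steady state, for every reversible mass-action network, all rate constants and all positive initial concentrations. Our main result bounds its average complexity. The network, the equilibrium constants and the conserved totals are arbitrary, and only the speeds of the $n$ reactions are random, with spread $\sigma$ on the logarithmic scale. If a stoichiometric condition number and the initial affinities are bounded, then the expected number of iterations is at most a polynomial in the size of the network and in $\ln(1/\varepsilon)$, multiplied by $(1+\mathcal{O}(\ln n)/\sigma)^n$, where $\varepsilon$ is the accuracy. It is thus polynomial for $\sigma\geq n$, with no assumption of closeness to equilibrium. The exponent of this threshold cannot be lowered: for $\sigma=n^{1-\gamma}$ with any fixed $\gamma\in{]0,1[}$, the random instances are PPAD-hard, even at constant accuracy.
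\end{abstract}

\section{Introduction}

Consider a network of $m$ molecular species and $n$ reversible elementary reactions, with forward and reverse stoichiometric matrices $F,R\in\mathbb{Z}_+^{m\times n}$. The matrix $N:=R-F$ is assumed to have no zero column, and $r$ denotes its rank. Let $\bar N$ consist of $r$ independent rows of $N$, and let the rows of $L$ be a basis of the left nullspace of $N$. Given rate constants $k_f,k_r\in\R^n_{++}$ and initial concentrations $c_0\in\R^m_{++}$, we wish to solve
\begin{equation}\label{eq:h}
h(x):=\begin{pmatrix}\bar N\bigl(k_f\circ e^{F^Tx}-k_r\circ e^{R^Tx}\bigr)\\ Le^x-Lc_0\end{pmatrix}=0,\qquad x\in\R^m .
\end{equation}
Here $\circ$ is the componentwise product, and scalar functions act componentwise. If $h(x)=0$, then $c=e^x$ is a \emph{moiety conserved steady state}. Such a state always exists \cite{Boros}; see also \cite{FT12}. It need not be unique or isolated.

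A standard approach is to apply the Levenberg--Marquardt method to $\psi:=\frac12\|h\|^2$. The mapping \eqref{eq:h} is H\"older metrically subregular, and local convergence in this setting is studied in \cite{AAFV}. Ahookhosh, Fleming and Vuong \cite{AFV} globalised the method by a line search and by a trust region, and proved convergence to a stationary point of $\psi$. Their sufficient conditions for this point to be a zero of $h$ are nonsingularity or monotonicity assumptions, which reaction networks need not satisfy. They nevertheless observed convergence to zeros on 21 biological models.

The difference between stationary points and zeros cannot be ignored. Take $X\rightleftharpoons Y$ with rate constants $(1,10)$ and $X+2Y\rightleftharpoons 3Y$ with rate constants $(40,8)$, at total concentration one. The net production rate of $Y$ at concentration $y$ is $(4y-1)^2(1-3y)$, so $y=1/4$ gives a strict local minimiser of $\psi$. After a small increase of the first rate constant, $\psi$ still has a local minimiser nearby, but $h$ has no zero there.

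\subsection{Motivation and contribution}

Two questions are left by \cite{AFV}. Can a Levenberg--Marquardt method be guaranteed to find a \emph{zero} of \eqref{eq:h} for every network? And when is the cost of doing so polynomial in the size of the network? To describe our answers, write
\[
k_f=e^{b+\kappa/2},\qquad k_r=e^{b-\kappa/2},\qquad x_0:=\ln c_0 .
\]
The vector $\kappa$ of logarithmic equilibrium constants is fixed by thermodynamics. The vector $b$ describes the \emph{speeds} of the reactions, and it is $b$ that changes with enzyme activities. We set
\begin{equation}\label{eq:AD}
A:=\min_{x\in\R^m}\|\kappa-N^Tx\|_\infty,\qquad D:=1+\|\kappa-N^Tx_0\|_\infty\geq 1+A .
\end{equation}
The \emph{driving force} $A$ vanishes exactly for detailed balanced systems. The stoichiometry enters through a condition number $\chi\geq2$ (Definition~\ref{def:chi}). It is at most the larger of the maximal reaction order and $(r+1)\Delta$, where $\Delta$ is the largest absolute value of a minor of $N$. Throughout, $P$ denotes a factor $(mn\chi)^{\mathcal{O}(1)}$ with an absolute exponent, which may change from line to line.

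We introduce a Levenberg--Marquardt continuation method (LMC) and prove three results.

First, for every instance of \eqref{eq:h}, the iterates of LMC converge to a zero of $h$ with probability one over one random vector drawn by the algorithm (Theorem~\ref{thm:global}).

Second, let the $b_j$ be independent, with unimodal densities bounded by $1/\sigma$, and let all other data be arbitrary. Then the number $N_i(\varepsilon)$ of iterations needed to reach the relative residual $\varepsilon$ satisfies
\begin{equation}\label{eq:main}
\mathbb{E}\,N_i(\varepsilon)\leq P\,\Bigl(D+\ln\frac1\varepsilon\Bigr)\Bigl(1+\frac{\sigma_0}{\sigma}\Bigr)^{n},\qquad \sigma_0:=200\chi^7(1+A+\ln n).
\end{equation}
This is our main result (Theorem~\ref{thm:average}). The last factor is at most $en$ once $\sigma\geq200\chi^7(1+A)n$. The bound does not depend on where the distributions of the $b_j$ are centred, and hence not on the stiffness of the system.

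Third, for bounded $\chi$ and $D$, the bound \eqref{eq:main} is polynomial when $\sigma\geq n$, whereas the random instances with $\sigma=n^{1-\gamma}$ are PPAD-hard (Theorem~\ref{thm:hard}).

The reason for \eqref{eq:main} is combinatorial. Choose greedily the fastest $r$ independent reactions. The feedback between concentrations and reaction speeds is negligible, except at reactions that are nearly tied in this choice. Each such reaction costs a factor $\chi^{\mathcal{O}(1)}$, and near ties are rare. The coarea formula turns this count into a bound for the whole continuation path, including its turning points.

Other methods for \eqref{eq:h} include a fixed point iteration \cite{Akle} and conic optimisation \cite{FT26}, and an NP-hardness result for networks that need not be reversible is given in \cite{Reis}. To our knowledge, no polynomial average bound for general reversible networks was known. We use several established ideas. The qualitative part of our argument follows the probability-one homotopies of \cite{CMY}; homotopies were used to count steady states in \cite{CHW}. Averaging a condition length is the strategy developed for Smale's 17th problem \cite{Shub,BP,BC}, and for exponential sums in \cite{Mal}. Those works find complex zeros, whereas we need a positive real one. Lemma~\ref{lem:sign} is a version of the scaling-independent bounds of \cite{Stewart,Todd}, stated with circuit imbalances \cite{ENV}; its use to bound steady-state affinities appears in \cite{LDB}. The convex problems in Lemma~\ref{lem:X} are in the spirit of \cite{FMSYP}. Lemma~\ref{lem:isolation} extends the argument of the isolation lemma \cite{MVV}, and the dominance of a subnetwork under well separated constants is studied for linear networks in \cite{GR}.

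Section~\ref{sec:method} describes LMC and analyses its steps. Section~\ref{sec:global} proves convergence to a steady state, and Section~\ref{sec:average} proves the average complexity bound. The lower bound is given in Section~\ref{sec:hard}, and Section~\ref{sec:conclusion} concludes.

\section{Levenberg--Marquardt continuation method}\label{sec:method}

We deform the given system into one for which $c_0$ is a detailed balanced equilibrium. Fix $\pi\in[0,1]^n$ and put
\[
q:=(\kappa-N^Tx_0)/D,\qquad \kappa(t):=N^Tx_0+tq,\qquad M:=(F+R)/2,
\]
so that $\|q\|_\infty\leq1$ and $\kappa(D)=\kappa$. For $z=(x,t)\in\R^{m+1}$, define
\begin{equation}\label{eq:ua}
u:=b+(D-t)\pi+M^Tx,\qquad a:=\kappa(t)-N^Tx,\qquad w(z):=\bigl(e^{u+a/2},\,e^{u-a/2},\,e^x\bigr).
\end{equation}
The three blocks $w_f$, $w_r$ and $c$ of $w(z)\in\R_{++}^{2n+m}$ are the forward rates, the reverse rates and the concentrations. Let
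\[
H(z):=Sw(z)-\begin{pmatrix}0\\Lc_0\end{pmatrix},\qquad S:=\begin{pmatrix}\bar N&-\bar N&0\\0&0&L\end{pmatrix}.
\]
Then $H(x,D)=h(x)$, and $H(z_0)=0$ for $z_0:=(x_0,0)$. The mapping $\ln w$ is affine. We denote its linear part by $E$ and set $\lambda:=\|E\|$, where unmarked norms are Euclidean or spectral. Thus $1\leq\lambda\leq P$, and the Jacobian of $H$ is $H'(z)=SW(z)E$ with $W(z):=\diag w(z)$.

Since $S$ has rank $m$, we may measure residuals in the local norm
\begin{equation}\label{eq:norm}
\|y\|_z:=\min\{\|\delta\|:SW(z)\delta=y\}=\bigl(y^TC(z)^{-1}y\bigr)^{1/2},\qquad C(z):=SW(z)^2S^T .
\end{equation}
We abbreviate $\|h(x)\|_x:=\|H(x,D)\|_{(x,D)}$. The inequality $\|h(x)\|_x\leq\varepsilon$ means that all balance and conservation equations hold exactly once $w$ is replaced by $w\circ(1-\delta)$, for some $\|\delta\|\leq\varepsilon$. This is a relative criterion, so slow reactions and rare species are not neglected.

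Let $\beta(z)\in[0,\lambda]$ be the $m$th singular value of $C(z)^{-1/2}H'(z)$, and define the radius
\[
\varrho(z):=\min\{\beta(z)/\lambda^2,\;D-t\}.
\]
We show in Lemma~\ref{lem:regular} that $\partial_xH(z_0)$ is nonsingular. Let $\tau(z_0)$ be the unit vector of $\ker H'(z_0)$ with positive last entry. Whenever $\beta(z)>0$, let $\tau(z)$ be the unit vector of $\ker H'(z)$ for which $\det[H'(z)^T,\tau(z)]$ has the same sign as at $z_0$. This vector field is smooth.

Each iteration of LMC adds a move along $\tau$ to the Levenberg--Marquardt direction
\begin{equation}\label{eq:dk}
d_k:=-H'(z_k)^T\bigl(H'(z_k)H'(z_k)^T+\mu_kC(z_k)\bigr)^{-1}H(z_k),\qquad\mu_k:=\|H(z_k)\|_{z_k}^2 .
\end{equation}
This direction minimises $\|H(z_k)+H'(z_k)d\|_{z_k}^2+\mu_k\|d\|^2$, and the choice of $\mu_k$ is that of \cite{YF}. Neither $\psi(x_k)$ nor $t_k$ is required to be monotone.

\medskip
\begin{algorithm}[H]
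\DontPrintSemicolon
\KwIn{$F$, $R$, $k_f$, $k_r$, $c_0$, $\varepsilon\in{]0,1]}$;}
\Begin{
draw $\pi$ uniformly from $[0,1]^n$;~ $k:=0$;~ $z_0:=(\ln c_0,0)$;\;
\While{$\|h(x_k)\|_{x_k}>\varepsilon$}{
compute $\varrho(z_k)$, $\tau(z_k)$, and the direction $d_k$ in \eqref{eq:dk};\;
$z_{k+1}=(x_{k+1},t_{k+1}):=z_k+d_k+\frac1{20}\varrho(z_k)\tau(z_k)$;~ $k:=k+1$;\;
}}
\caption{\textbf{LMC} (Levenberg--Marquardt Continuation algorithm)}
\end{algorithm}
\medskip

In the norm \eqref{eq:norm}, the smoothness constants of $H$ depend on $\lambda$ only.

\begin{lem}\label{lem:local}
Let $z,z'\in\R^{m+1}$ and $\eta:=\|z'-z\|\leq1/\lambda$. Then
\begin{description}
\item[(i)] $\|H(z')-H(z)-H'(z)(z'-z)\|_z\leq\lambda^2\eta^2$, and $\|H(z)\|_z\leq2\lambda\eta$ if $H(z')=0$;
\item[(ii)] $\varrho$ is Lipschitz continuous on $\R^{m+1}$ with constant $3$;
\item[(iii)] $\|\tau'(z)\|\leq1/\varrho(z)$ whenever $\varrho(z)>0$.
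\end{description}
\end{lem}

\begin{proof}
We have $w(z')=w(z)\circ e^{E(z'-z)}$. Hence \eqref{eq:norm} gives $\|y\|_{z'}\geq e^{-\lambda\eta}\|y\|_z$ for all $y$, and
\[
\|H'(z)d\|_z\leq\lambda\|d\|,\qquad \|(H'(z')-H'(z))d\|_z\leq(e^{\lambda\eta}-1)\lambda\|d\|\leq2\lambda^2\eta\|d\|
\]
for all $d$. Integration along the segment proves Assertion (i). The same inequalities yield
\[
\beta(z')\geq e^{-\lambda\eta}\bigl(\beta(z)-2\lambda^2\eta\bigr)\geq\beta(z)-3\lambda^2\eta,
\]
and Assertion (ii) follows by symmetry. Finally, differentiating $H'\tau=0$ in a direction $d$ gives $H'(\tau'd)=-SW(Ed\circ E\tau)$. Since $\tau'd$ is orthogonal to $\ker H'$, we get $\beta\|\tau'd\|\leq\lambda^2\|d\|$, which implies Assertion (iii).
\end{proof}

The next proposition shows that LMC follows the integral curve of $\tau$, and counts its steps.

\begin{prop}\label{prop:track}
Suppose that the solution of $\zeta'=\tau(\zeta)$, $\zeta(0)=z_0$, exists on a bounded interval $[0,\ell[$, satisfies $\varrho(\zeta)>0$ there, and tends to a point $(x^*,D)$ as $s\to\ell$. Then
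\begin{description}
\item[(i)] LMC is well defined and, if the stopping test is omitted, $x_k\to x^*$, where $h(x^*)=0$;
\item[(ii)] with $t(s)$ the last entry of $\zeta(s)$, the number of iterations satisfies
\begin{equation}\label{eq:length}
N_i(\varepsilon)\leq31\int_{\{s\,:\,t(s)\leq D-\varepsilon/(5\lambda)\}}\frac{ds}{\varrho(\zeta(s))}.
\end{equation}
\end{description}
\end{prop}

\begin{proof}
The mapping $H$ vanishes along $\zeta$. We construct $0=s_0<s_1<\dots<\ell$ such that
\begin{equation}\label{eq:inv}
\|z_k-\zeta(s_k)\|\leq\varrho(\zeta(s_k))/100 .
\end{equation}
This is trivial for $k=0$. Assume it for $k$, and write $y:=\zeta(s_k)$, $\varrho:=\varrho(y)\leq1/\lambda$ and $\eta:=\|y-z_k\|$. By Lemma~\ref{lem:local}, on the ball $\mathbb{B}(y,\varrho/6)$ we have $\beta\geq\lambda^2\varrho/2$, and $\tau$ is Lipschitz continuous with constant $2/\varrho$. Moreover, $\mu_k\leq4\lambda^2\eta^2$, and $H(z_k)$ differs from $-H'(z_k)(y-z_k)$ by at most $\lambda^2\eta^2$ in the local norm.

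Let $\Pi$ be the orthogonal projection onto $\tau(z_k)^\perp$. The singular value decomposition of $C(z_k)^{-1/2}H'(z_k)$ gives
\[
\|d_k-\Pi(y-z_k)\|\leq\frac{\mu_k\eta}{\beta(z_k)^2}+\frac{\lambda^2\eta^2}{\beta(z_k)}\leq\frac{16\eta^3}{\varrho^2}+\frac{2\eta^2}{\varrho}\leq\frac{3\eta^2}{\varrho}.
\]
Hence $z_{k+1}$ lies within $3\eta^2/\varrho$ of $y+\nu\tau(z_k)$, where $\nu:=\varrho(z_k)/20-(y-z_k)^T\tau(z_k)$. From $|\nu-\varrho/20|\leq1.15\eta$ we obtain $\varrho/26\leq\nu\leq\varrho/16$. Put $s_{k+1}:=s_k+\nu$. Since $\zeta$ has unit speed, $\ell-s_k\geq D-t(s_k)\geq\varrho$, so $s_{k+1}<\ell$. Now
\[
\|z_{k+1}-\zeta(s_{k+1})\|\leq\frac{3\eta^2+2\nu\eta+\nu^2}{\varrho}<0.006\,\varrho,\qquad \varrho(\zeta(s_{k+1}))\geq\frac{13}{16}\varrho,
\]
which proves \eqref{eq:inv} for $k+1$.

On $[s_k,s_{k+1}]$ we have $\varrho(\zeta(s))\leq19\varrho/16$, and therefore
\begin{equation}\label{eq:progress}
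\int_{s_k}^{s_{k+1}}\frac{ds}{\varrho(\zeta(s))}\geq\frac{16}{19\cdot26}>\frac1{31}.
\end{equation}
The integrand is continuous on $[0,\ell[$, so $s_k\to\ell$. Then $\varrho(\zeta(s_k))\to0$, and \eqref{eq:inv} gives Assertion~(i).

If $D-t(s_k)\leq\varepsilon/(4\lambda)$, then $(x_k,D)$ lies within $\varepsilon/(2\lambda)$ of $\zeta(s_k)$, and LMC stops by Lemma~\ref{lem:local}~(i). Thus, for $k<N_i(\varepsilon)$ and $s\in[s_k,s_{k+1}]$, we have $D-t(s)\geq\frac{15}{16}(D-t(s_k))>\varepsilon/(5\lambda)$. Summing \eqref{eq:progress} proves Assertion (ii).
\end{proof}

\section{Convergence to a steady state}\label{sec:global}

We now verify the hypothesis of Proposition~\ref{prop:track}. A nonzero vector of a subspace is \emph{elementary} if its support is minimal among the nonzero vectors of that subspace. Every vector $y$ of a subspace is a sum of elementary vectors that \emph{conform} to it, meaning that their nonzero entries have the signs of the corresponding entries of $y$; see \cite{Rock}.

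\begin{defn}\label{def:chi}
The \emph{stoichiometric condition number} is the least $\chi\geq2$ such that
\begin{description}
\item[(C1)] every column of $F$ and of $R$ has $1$-norm at most $\chi$;
\item[(C2)] every elementary vector $y$ of $\ker N$ satisfies $\|y\|_1\leq\chi\min_{y_j\neq0}|y_j|$;
\item[(C3)] every elementary vector $g$ of $\im N$ equals $Ny$ for some $y$ with $\|y\|_1\leq\chi\min_{g_i\neq0}|g_i|$.
\end{description}
\end{defn}

By Cramer's rule, (C2) and (C3) hold with the constant $(r+1)\Delta$. Condition (C1) gives $\|M^T\|_\infty\leq\chi$ and $\|N^T\|_\infty\leq2\chi$, where $\|\cdot\|_\infty$ is the maximal absolute row sum.

\begin{lem}\label{lem:sign}
The following assertions hold.
\begin{description}
\item[(i)] If $a\in\R^n$ has the sign pattern of a vector of $\ker N$, then $\|a\|_\infty\leq\chi\|a+N^Tx\|_\infty$ for all $x$.
\item[(ii)] If $\xi\in\R^m$ has the sign pattern of a vector of $\im N$, then $\|\xi\|_\infty\leq\chi\|N^T\xi\|_\infty$.
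\item[(iii)] For all $\omega\in\R^n_{++}$, $c\in\R^m_{++}$, $f\in\R^n$ and $g\in\R^m$, the system
\begin{equation}\label{eq:linear}
\bar N\bigl(\omega\circ(N^T\xi-f)\bigr)=0,\qquad L\bigl(c\circ(\xi-g)\bigr)=0
\end{equation}
has a unique solution $\xi$, and $\|\xi\|_\infty\leq3\chi^2(\|f\|_\infty+\|g\|_\infty)$.
\end{description}
\end{lem}

\begin{proof}
If $a_j\neq0$, choose an elementary vector $y$ of $\ker N$ that conforms to $a$ and has $y_j\neq0$. Then
\[
|y_j||a_j|\leq y^Ta=y^T(a+N^Tx)\leq\chi|y_j|\,\|a+N^Tx\|_\infty,
\]
giving Assertion (i). If $\xi_i\neq0$, choose an elementary vector $g=Ny$ that conforms to $\xi$ and has $g_i\neq0$, with $y$ as in (C3). Then $|g_i||\xi_i|\leq y^TN^T\xi\leq\chi|g_i|\|N^T\xi\|_\infty$, giving Assertion (ii).

Let $\xi$ solve \eqref{eq:linear}, and recall that $\ker\bar N=\ker N$ and $\ker L=\im N$. Assertion (i), applied to $N^T\xi-f$, gives $\|N^T\xi\|_\infty\leq(1+\chi)\|f\|_\infty$. Assertion (ii), applied to $\xi-g$, gives $\|\xi-g\|_\infty\leq\chi(1+\chi)\|f\|_\infty+2\chi^2\|g\|_\infty$. This proves the bound in (iii). In particular, the homogeneous system has only the zero solution, so the square system \eqref{eq:linear} is uniquely solvable.
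\end{proof}

Next, we treat the vector $u$ in \eqref{eq:ua} as a free parameter. We write
\[
v:=w_f-w_r=2e^u\circ\sinh(a/2),\qquad \omega:=(w_f+w_r)/2=e^u\circ\cosh(a/2).
\]
Then $|v_j|\leq2\omega_j$, and the differential of the net rate is $dv=v\circ du+\omega\circ da$.

\begin{lem}\label{lem:X}
For every $(u,t)\in\R^{n+1}$, the equations $\bar Nv=0$ and $Le^x=Lc_0$, with $a=\kappa(t)-N^Tx$, have a unique solution $x=X(u,t)$. The mapping $X$ is analytic and does not depend on $b$ or $\pi$. With $G:=M^TX$, the following hold for $t\in[0,D]$:
\begin{description}
\item[(i)] $\|a\|_\infty\leq\chi A$, $\;\|X(u,t)-x_0\|_\infty\leq\chi(D+\chi A)$, and $X(u,0)=x_0$;
\item[(ii)] $\|G(u,t)-G(\tilde u,t)\|_\infty\leq\Lambda:=2\chi^3A$ for all $u,\tilde u\in\R^n$;
\item[(iii)] $\xi=X'(u,t)(\dot u,\dot t)$ solves \eqref{eq:linear} with $c=e^x$, $f=(v/\omega)\circ\dot u+\dot tq$ and $g=0$. In particular, $\|X'\|\leq P$, $\|\partial_uG\|_\infty\leq6\chi^3$ and $\|\partial_tG\|_\infty\leq3\chi^3$.
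\end{description}
\end{lem}

\begin{proof}
The equation $\bar Nv=0$ is the optimality condition for minimising $\sum_je^{u_j}\cosh(a_j/2)$ over $a\in\kappa(t)+\im N^T$. Given $a$, the equation $Le^x=Lc_0$ is the optimality condition for minimising $\sum_i(e^{x_i}-c_{0,i}x_i)$ subject to $N^Tx=\kappa(t)-a$. Both objectives are strictly convex and coercive, so $X$ is well defined. Linearising the equations gives the system in Assertion (iii). Hence Lemma~\ref{lem:sign} (iii) and the implicit function theorem prove analyticity and Assertion (iii).

The vector $a$ has the sign pattern of $v\in\ker N$, and the $\infty$-distance from $\kappa(t)$ to $\im N^T$ is $tA/D$. Lemma~\ref{lem:sign} (i) therefore gives $\|a\|_\infty\leq\chi A$. Both $X(u,t)-x_0$ and $X(u,t)-X(\tilde u,t)$ have the sign pattern of a vector of $\im N$, namely the difference of the concentrations. Their images under $N^T$ are $tq-a$ and $\tilde a-a$, so Lemma~\ref{lem:sign} (ii) gives the remaining bounds. For $t=0$, the point $x_0$ solves the equations.
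\end{proof}

Define $\Theta:\R^{n+1}\to\R^n$ by
\[
\Theta(u,t):=u-G(u,t)-(D-t)\pi .
\]
By \eqref{eq:ua}, the mapping $(u,t)\mapsto(X(u,t),t)$ is a bijection from $\Theta^{-1}(b)$ onto $H^{-1}(0)$. We call the pair $(b,\pi)$ \emph{regular} if $\Theta'$ has rank $n$ at every point of $\Theta^{-1}(b)$ with $0\leq t<D$. Below, $\dagger$ denotes the pseudoinverse.

\begin{lem}\label{lem:regular}
The following assertions hold.
\begin{description}
\item[(i)] The point $z_0$ is the only zero of $H$ with $t=0$, and $\partial_xH(z_0)$ is nonsingular.
\item[(ii)] If $\Theta(u,t)=b$, $t\in[0,D]$, and $\Theta'(u,t)$ has rank $n$, then $z=(X(u,t),t)$ satisfies $\beta(z)>0$ and $1/\beta(z)\leq P\,(1+\|\Theta'(u,t)^\dagger\|)$.
\item[(iii)] For every $b$, the pair $(b,\pi)$ is regular for almost every $\pi$. For every $\pi$, it is regular for almost every $b$.
\end{description}
\end{lem}

\begin{proof}
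Differentiation gives
\begin{equation}\label{eq:Hprime}
H'(z)(\xi,\dot t)=\begin{pmatrix}\bar N\bigl(v\circ(M^T\xi-\dot t\pi)+\omega\circ(\dot tq-N^T\xi)\bigr)\\L(c\circ\xi)\end{pmatrix}.
\end{equation}
Since $v=0$ at $z_0$, Assertion (i) follows from Lemma~\ref{lem:X} (i) and Lemma~\ref{lem:sign} (iii).

To prove Assertion (ii), let $\|y\|_z\leq1$. Then $y=SW\delta$ with $\delta=(\delta_f,\delta_r,\delta_c)$ and $\|\delta\|\leq1$. Equivalently,
\[
y=\begin{pmatrix}-\bar N(\omega\circ f)\\L(c\circ\delta_c)\end{pmatrix},\qquad f:=\frac{w_r\circ\delta_r-w_f\circ\delta_f}{\omega},\qquad\|f\|_\infty\leq2 .
\]
Let $\xi_1$ solve \eqref{eq:linear} with this $f$ and $g=\delta_c$, so that $\|\xi_1\|_\infty\leq9\chi^2$. Put
\[
(\dot u,\dot t):=\Theta'(u,t)^\dagger M^T\xi_1,\qquad \xi:=\xi_1+X'(u,t)(\dot u,\dot t).
\]
The identity $\Theta'(u,t)(\dot u,\dot t)=M^T\xi_1$ says that $M^T\xi-\dot t\pi=\dot u$. Substituting this into \eqref{eq:Hprime} and using Lemma~\ref{lem:X} (iii), we get $H'(z)(\xi,\dot t)=y$. Since $\|(\xi,\dot t)\|\leq P(1+\|\Theta'(u,t)^\dagger\|)$, Assertion (ii) follows.

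For fixed $\pi$, Assertion (iii) is Sard's theorem for $\Theta$. For fixed $b$, apply Sard's theorem to $(u,t)\mapsto(u-G(u,t)-b)/(D-t)$ on $\{t<D\}$. The preimages of $\pi$ under this mapping are the points of $\Theta^{-1}(b)$, and its derivative there is $\Theta'/(D-t)$.
\end{proof}

We can now prove global convergence to a zero. No error bound or nonsingularity assumption is needed.

\begin{thm}\label{thm:global}
Let $F$, $R$, $k_f$, $k_r$ and $c_0$ be arbitrary. If $(b,\pi)$ is regular, and hence for almost every $\pi$, the hypothesis of Proposition~\ref{prop:track} holds and $t(s)\geq0$ for all $s$. Consequently, with probability one, LMC terminates for every $\varepsilon\in{]0,1]}$, and without the stopping test $\{x_k\}$ converges to a zero of $h$.
\end{thm}

\begin{proof}
The set $Z:=\{z:H(z)=0,\ 0\leq t<D\}$ is semianalytic, and it is bounded by Lemma~\ref{lem:X}~(i). By Lemma~\ref{lem:regular} (ii), $\beta>0$ on $Z$, so $Z$ has dimension one. A bounded semianalytic set of dimension one has finite length \cite{Loj}.

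Let $\zeta:[0,\ell[\,\to\R^{m+1}$ be the maximal forward solution of $\zeta'=\tau(\zeta)$, $\zeta(0)=z_0$, in the open set $\{\varrho>0\}$. We have $t(s)>0$ for small $s>0$. At a first return to $t=0$, the curve would be at $z_0$ with $t'\leq0$, contrary to the choice of $\tau(z_0)$. Thus $\zeta$ stays in $Z$ and never returns to $z_0$. It is therefore not periodic, and so it is injective. As it has unit speed, $\ell$ is at most the length of $Z$. Hence $\zeta$ has a limit as $s\to\ell$, which is a zero of $H$. If this limit had $t<D$, it would belong to $Z$, and $\zeta$ could be extended. So the limit has $t=D$.
\end{proof}

\section{Average complexity}\label{sec:average}

In this section $F$, $R$, $\kappa$ and $c_0$ are fixed and arbitrary, and we assume that
\begin{description}
\item[(A1)] $b_1,\dots,b_n$ are independent of each other and of $\pi$;
\item[(A2)] each $b_j$ has a density $\varphi_j\leq1/\sigma$ that is unimodal, i.e., its superlevel sets are intervals.
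\end{description}
This covers log-uniform and log-normal speeds with arbitrary centres.

A \emph{basis} is a set $B$ of $r$ reactions whose columns in $N$ are independent. For $l\notin B$, write $N_l=\sum_{j\in B}\alpha_{jl}N_j$. This relation defines an elementary vector of $\ker N$, so $|\alpha_{jl}|\leq\chi$ by (C2). We call $(j,l)$ an \emph{exchange pair} if $\alpha_{jl}\neq0$, that is, if replacing $j$ by $l$ gives another basis.

\begin{defn}
Given $u\in\R^n$, a basis $B$ and $\Gamma>0$, a reaction is \emph{resonant} if it belongs to an exchange pair $(j,l)$ with $u_j-u_l\leq\Gamma$. The set of resonant reactions is denoted by $Q$. Unless stated otherwise,
\[
\Gamma:=\chi A/2+\ln(18n^3\chi^7).
\]
\end{defn}

The first lemma shows that only resonant reactions can make the minors of $\Theta'$ exponentially large.

\begin{lem}\label{lem:minors}
Let $u\in\R^n$, $t\in[0,D]$, let $B$ be any basis, and put $\vartheta:=1/(6n\chi^3)$. Then
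\begin{description}
\item[(i)] in each row of $\partial_uG(u,t)$, the absolute values of the entries in the nonresonant columns sum to at most $\vartheta$;
\item[(ii)] every minor of $\Theta'(u,t)$ of order $n$ or $n-1$ has absolute value at most $P\,(7\chi^3)^{|Q|}$.
\end{description}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:X} (i), $|v_l|\leq e^{u_l+\chi A/2}$, while $\omega_j\geq e^{u_j}$. An exchange pair $(j,l)$ with $u_j-u_l>\Gamma$ therefore satisfies
\begin{equation}\label{eq:pair}
|\alpha_{jl}v_l|/\omega_j\leq\chi e^{\chi A/2-\Gamma}=1/(18n^3\chi^6).
\end{equation}
Let $i$ be a nonresonant reaction. By Lemma~\ref{lem:X} (iii), $\partial X/\partial u_i$ solves \eqref{eq:linear} with $g=0$ and any $f$ such that $N(\omega\circ f)=v_iN_i$. We choose $f$ as follows.

If $i\notin B$, take $f_j=\alpha_{ji}v_i/\omega_j$ for $j\in B$, and zero elsewhere. If $i\in B$, take $f_i=v_i/\omega_i$, and zero elsewhere; here $Nv=0$ gives $v_i=-\sum_{l\notin B}\alpha_{il}v_l$. In both cases \eqref{eq:pair} yields $\|f\|_\infty\leq1/(18n^2\chi^6)$. Hence $\|\partial G/\partial u_i\|_\infty\leq3\chi^3\|f\|_\infty\leq\vartheta/n$, which proves Assertion (i).

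We have $\Theta'=[I-\partial_uG,\;\pi-\partial_tG]$, and the entries of the last column are at most $6\chi^3$ in absolute value. Multiply the nonresonant rows by $\vartheta$, the nonresonant columns by $1/\vartheta$, and the last column by $\vartheta$. By Assertion (i) and Lemma~\ref{lem:X} (iii), the $1$-norm of a row of the scaled matrix is at most
\[
\begin{cases}1+6\chi^3+1+1/n\leq7\chi^3&\text{for a resonant row},\\ 1+1/n+\vartheta+\vartheta/n\leq1+2/n&\text{for a nonresonant row}.\end{cases}
\]
By Hadamard's inequality, all its minors are at most $e^2(7\chi^3)^{|Q|}$ in absolute value. A minor of order $n$ or $n-1$ omits at most two columns, so the scaling has multiplied it by $\vartheta^p$ for an integer $p\leq3$. The original minor is thus at most $\vartheta^{-3}e^2(7\chi^3)^{|Q|}$ in absolute value.
\end{proof}

If the entries of $u$ are distinct, which holds almost everywhere, there is a unique basis $B(u)$ maximising $\sum_{j\in B}u_j$, namely the greedy one. Each of its exchange pairs satisfies $u_j>u_l$. Let $Q(u)$ be the resonant set for this basis.

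\begin{lem}\label{lem:isolation}
The following assertions hold.
\begin{description}
\item[(i)] Let $\Gamma>0$ be arbitrary, let $I\subseteq\{1,\dots,n\}$, and fix the entries of $u$ outside $I$. Each of the conditions $I\subseteq Q(u)\setminus B(u)$ and $I\subseteq Q(u)\cap B(u)$ confines $(u_i)_{i\in I}$ to a cube of side $\Gamma$.
\item[(ii)] If (A1) and (A2) hold and $\varphi$ is the density of $b$, then, for all $t\in[0,D]$,
\begin{equation}\label{eq:integral}
\int_{\R^n}(7\chi^3)^{|Q(u)|}\,\varphi(\Theta(u,t))\,du\leq(1+\sigma_0/\sigma)^n .
\end{equation}
\end{description}
\end{lem}

\begin{proof}
Under the first condition, $B(u)$ is the unique best basis among those disjoint from $I$, so it is determined by the fixed entries. For $l\in I$, the number $\bar u_l:=\min\{u_j:(j,l)\text{ is an exchange pair}\}$ is then also determined by them, and $u_l\in[\bar u_l-\Gamma,\bar u_l]$. Under the second condition, $B(u)$ is the unique best basis among those containing $I$, and is again determined by the fixed entries. For $j\in I$, we have $u_j\in[\bar u_j,\bar u_j+\Gamma]$, where $\bar u_j:=\max\{u_l:(j,l)\text{ is an exchange pair}\}$. This proves Assertion (i).

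Put $K:=49\chi^6$, and let $U$ be a box with sides $\ell_1,\dots,\ell_n$. For any finite set $J$, we have $K^{|J|}=\sum_{I\subseteq J}(K-1)^{|I|}$. Assertion (i) and Fubini's theorem therefore give
\[
\int_UK^{|Q(u)\setminus B(u)|}\,du\leq\sum_{I}(K\Gamma)^{|I|}\prod_{j\notin I}\ell_j=\prod_{j=1}^n(\ell_j+K\Gamma),
\]
and the same bound holds with $Q(u)\cap B(u)$. Since $(7\chi^3)^{|Q(u)|}$ is the geometric mean of the two integrands,
\begin{equation}\label{eq:box}
\int_U(7\chi^3)^{|Q(u)|}\,du\leq\prod_{j=1}^n(\ell_j+K\Gamma).
\end{equation}

Write $\varphi_j=\int_0^{1/\sigma}\mathbf 1_{\{\varphi_j>\theta\}}\,d\theta$, and let $\sigma_j(\theta)$ be the length of the interval $\{\varphi_j>\theta\}$, so that $\int_0^{1/\sigma}\sigma_j(\theta)\,d\theta=1$. By Lemma~\ref{lem:X} (ii), the conditions $\varphi_j(\Theta_j(u,t))>\theta_j$, $j=1,\dots,n$, confine $u$ to a box with sides $\sigma_j(\theta_j)+\Lambda$. By \eqref{eq:box}, the left-hand side of \eqref{eq:integral} is at most
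\[
\prod_{j=1}^n\int_0^{1/\sigma}\bigl(\sigma_j(\theta)+\Lambda+K\Gamma\bigr)\,d\theta=\Bigl(1+\frac{\Lambda+K\Gamma}{\sigma}\Bigr)^n .
\]
Finally, $\chi\geq2$ gives
\begin{equation}\label{eq:sigma0}
2\Lambda+K\Gamma\leq25\chi^7A+49\chi^6(\ln18+7\ln\chi+3\ln n)\leq\sigma_0,
\end{equation}
which completes the proof.
\end{proof}

We are now ready for the main result.

\begin{thm}\label{thm:average}
Let $F$, $R$, $\kappa$ and $c_0$ be arbitrary, let (A1) and (A2) hold, and put $\sigma_0=200\chi^7(1+A+\ln n)$. Then
\begin{description}
\item[(i)] the number of iterations that LMC needs to guarantee $\|h(x_k)\|_{x_k}\leq\varepsilon$ satisfies
\[
\mathbb{E}\,N_i(\varepsilon)\leq(mn\chi)^{\mathcal{O}(1)}\Bigl(D+\ln\frac1\varepsilon\Bigr)\Bigl(1+\frac{\sigma_0}{\sigma}\Bigr)^n;
\]
\item[(ii)] if $\sigma\geq200\chi^7(1+A)n$, then $\mathbb{E}\,N_i(\varepsilon)\leq(mn\chi)^{\mathcal{O}(1)}\bigl(D+\ln\frac1\varepsilon\bigr)$;
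\item[(iii)] with probability at least $1-n\sigma_0/\sigma$, the mapping $h$ has exactly one zero.
\end{description}
\end{thm}

\begin{proof}
Fix $\pi$, and put $D_\varepsilon:=D-\varepsilon/(5\lambda)$. Neither $D_\varepsilon$ nor $\Theta$ depends on $b$. For almost every $b$, the pair $(b,\pi)$ is regular, so Theorem~\ref{thm:global} and \eqref{eq:length} apply. The curve $\zeta$ is injective and lies in the image of $\Theta^{-1}(b)$ under $(u,t)\mapsto(X(u,t),t)$, which has Lipschitz constant at most $P$. Using $1/\varrho\leq\lambda^2/\beta+1/(D-t)$ and Lemma~\ref{lem:regular} (ii), we obtain
\[
N_i(\varepsilon)\leq P\int_{\Theta^{-1}(b)\cap\{0\leq t\leq D_\varepsilon\}}\Bigl(1+\|(\Theta')^\dagger\|+\frac1{D-t}\Bigr)\,d\mathcal H^1,
\]
where $\mathcal H^1$ is arc length. Let $J_\Theta:=\det(\Theta'(\Theta')^T)^{1/2}$. We multiply by $\varphi(b)$, integrate over $b$, and apply the coarea formula:
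\begin{equation}\label{eq:coarea}
\mathbb{E}\,N_i(\varepsilon)\leq P\int_0^{D_\varepsilon}\!\!\int_{\R^n}\Bigl(1+\|(\Theta')^\dagger\|+\frac1{D-t}\Bigr)J_\Theta\;\varphi(\Theta(u,t))\,du\,dt .
\end{equation}

The factor $J_\Theta$ cancels the small singular value of $\Theta'$. Indeed, $J_\Theta$ is the product of the $n$ singular values, and where it is nonzero, $\|(\Theta')^\dagger\|J_\Theta$ is the product of the $n-1$ largest ones. By the Cauchy--Binet formula, the squares of these products are at most the sums of the squared minors of order $n$ and $n-1$, respectively. There are at most $(n+1)^3$ such minors. Lemma~\ref{lem:minors} (ii) thus gives, almost everywhere,
\[
J_\Theta+\|(\Theta')^\dagger\|J_\Theta\leq P\,(7\chi^3)^{|Q(u)|}.
\]
Inserting this and \eqref{eq:integral} into \eqref{eq:coarea}, we arrive at
\[
\mathbb{E}\,N_i(\varepsilon)\leq P\Bigl(1+\frac{\sigma_0}{\sigma}\Bigr)^n\int_0^{D_\varepsilon}\Bigl(1+\frac1{D-t}\Bigr)dt\leq P\Bigl(1+\frac{\sigma_0}{\sigma}\Bigr)^n\Bigl(D+\ln\frac{5\lambda D}{\varepsilon}\Bigr).
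\]
As $\lambda\leq P$ uniformly in $\pi$ and $D\geq1$, Assertion (i) follows. Under the hypothesis of Assertion (ii), $n\sigma_0/\sigma\leq1+\ln n$, so $(1+\sigma_0/\sigma)^n\leq en$.

It remains to prove Assertion (iii). The zeros of $h$ correspond to the solutions of $u=b+G(u,D)$. By Lemma~\ref{lem:X} (ii), these lie in the cube $U:=\hat u+[-\Lambda,\Lambda]^n$, where $\hat u:=b+G(0,D)$. Apply Lemma~\ref{lem:isolation} (i) to $\hat u$, with the width $\Gamma+2\Lambda$ and each singleton $I$. By \eqref{eq:sigma0}, with probability at least $1-n\sigma_0/\sigma$, every exchange pair of $B(\hat u)$ satisfies $\hat u_j-\hat u_l>\Gamma+2\Lambda$. For this basis, no reaction is then resonant at any $u\in U$. Lemma~\ref{lem:minors} (i) gives $\|\partial_uG\|_\infty\leq\vartheta<1$ on $U$, so there is at most one solution. There is at least one by Theorem~\ref{thm:global}.
\end{proof}

As in \cite{AFV}, complexity is counted in iterations performed in exact arithmetic. One iteration consists of two evaluations of $w$ and a fixed number of matrix products and factorisations.

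\section{Optimality of the required spread}\label{sec:hard}

For bounded $\chi$ and $D$, Theorem~\ref{thm:average} (i) is a polynomial bound as soon as $\sigma\geq n$. We show that the exponent of $n$ in this condition is not a feature of our method.

We use the problem \textsc{Pure-Circuit}, which is PPAD-complete \cite{DFHM}. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. One must assign a value in $\{0,1,\perp\}$ to every node, subject to the following rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, then both outputs equal the input.
\end{itemize}

\begin{thm}\label{thm:hard}
There is an absolute constant $D_0$ with the following property. Fix $\gamma\in{]0,1[}$, and consider the mass conserving instances of \eqref{eq:h} with $m\leq n$, $\chi\leq4$ and $D\leq D_0$ in which the $b_j$ are independent and uniform on intervals of length $\sigma=n^{1-\gamma}$. Suppose that a randomised algorithm, with access to the digits of the rate constants, runs in time polynomial in $n$ and $\|b\|_\infty$, and on each such random instance returns $x$ with $\|h(x)\|_x\leq1/2$ with probability at least $1/2$. Then every problem in PPAD can be solved in randomised polynomial time.
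\end{thm}

\begin{proof}
Take an instance of \textsc{Pure-Circuit}. We give each node $i$ a set $\mathrm{in}(i)$ of one or two other nodes and a threshold $\theta_i$. The output of a NOR gate gets the two inputs of the gate and the threshold $2$. For each PURIFY gate we add two auxiliary nodes, whose only input is the input of the gate, with thresholds $5/4$ and $11/4$. The two outputs of the gate get one auxiliary node each as their only input, and the threshold $2$.

Let $\delta\in{]0,1[}$ be a power of $1/16$, to be fixed below. For every node $i$ we introduce species $X_i$ and $Y_i$, both of initial concentration $1/2$, and the reactions
\[
\begin{array}{ll}
X_i\rightleftharpoons Y_i&\text{with rate constants }(1,\delta),\\[1mm]
X_i+3Y_l\rightleftharpoons Y_i+3Y_l&\text{with rate constants }(\delta^{1-\theta_i},\delta^{-\theta_i}),\quad l\in\mathrm{in}(i).
\end{array}
\]
Let $n_0$ be the number of these reactions. Replace each of them by $J$ parallel copies, as for isoenzymes, so that $n=n_0J$. Multiply both rate constants of each copy by $e^{-U}$, where the variables $U$ are independent and uniform on $[0,\sigma]$. We take the least $J$ such that $n^\gamma\geq16n_0\ln(8n_0)$. Then $n$ is polynomial in $n_0$, and $J\geq16\sigma\ln(8n_0)$.

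The network conserves mass, and $m\leq n$. Every column of $N$ converts one $X_i$ into one $Y_i$. Hence the elementary vectors of $\ker N$ are multiples of differences of two unit vectors, those of $\im N$ are multiples of columns, and $\chi=4$. Also $N^Tx_0=0$, so $D=1+\ln(1/\delta)$.

Each factor $e^{-U}$ lies in $[0,1]$ and has mean $\bar e\geq1/(2\sigma)$. By Chernoff's inequality, the $J$ factors of one reaction sum to a number in $[J\bar e/2,2J\bar e]$, except with probability at most $2e^{-J\bar e/8}\leq1/(4n_0)$. So, with probability at least $1/4$, this holds for all $n_0$ reactions and the algorithm also succeeds. Assume that this is the case, and let $\xi_i$ and $y_i$ be the returned concentrations of $X_i$ and $Y_i$.

Write $\asymp$ for equality up to absolute constant factors, independent of $\delta$. By \eqref{eq:norm}, the balance and conservation equations hold after each rate and each concentration is multiplied by a number in $[1/2,3/2]$. With $s_i:=\delta^{-\theta_i}\sum_{l\in\mathrm{in}(i)}y_l^3$, this gives
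\[
\xi_i(1+\delta s_i)\asymp y_i(\delta+s_i),\qquad \xi_i+y_i\asymp1,
\]
and therefore
\[
y_i\asymp\frac{1+\delta s_i}{1+s_i}\asymp\max\{\delta,\min\{1,1/s_i\}\}.
\]
Put $y_i=\delta^{p_i}$, and let $[\,\cdot\,]_0^1$ be the projection onto $[0,1]$. Taking logarithms, and fixing $\delta$ to be a sufficiently small absolute constant, we get
\begin{equation}\label{eq:gate}
\Bigl|\,p_i-\Bigl[\theta_i-3\min_{l\in\mathrm{in}(i)}p_l\Bigr]_0^1\Bigr|\leq\frac1{20}\qquad\text{for every node }i.
\end{equation}
This also fixes $D_0:=1+\ln(1/\delta)$.

Assign to node $i$ the value $1$ if $p_i\leq1/20$, the value $0$ if $p_i\geq19/20$, and $\perp$ otherwise. Every threshold satisfies $\theta_i-3/20\geq1$ and $\theta_i-57/20\leq0$. By \eqref{eq:gate}, a node therefore has value $0$ if some input has value $1$, and value $1$ if all its inputs have value $0$. This verifies the NOR gates. It also shows that a PURIFY gate copies an input in $\{0,1\}$, by negating it twice.

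Finally, let $p$ be the exponent of the input of a PURIFY gate. If $p\geq1/2$, the auxiliary node with threshold $5/4$ has value $1$. If $p\leq1/2$, the one with threshold $11/4$ has value $0$. In either case one output of the gate lies in $\{0,1\}$. We have thus solved \textsc{Pure-Circuit} in polynomial time with probability at least $1/4$. Solutions can be checked, so repetition completes the proof.
\end{proof}

If repeated reactions are not wanted, one may give each copy its own catalyst of concentration one; the proof is the same, with $\chi=5$ and $m\leq2n$. For general $\sigma\geq1$, the construction encodes a circuit of size $n_0$ in $\mathcal{O}(\sigma n_0\ln n_0)$ reactions. The size of the circuit thus agrees, up to logarithmic factors, with the exponent $n\sigma_0/\sigma$ arising from \eqref{eq:main}.

\section{Conclusion and further research}\label{sec:conclusion}

We have given a Levenberg--Marquardt method that converges, with probability one, to a moiety conserved steady state of every reversible mass-action network. For bounded stoichiometric condition number and initial affinities, its expected number of iterations is polynomial when the logarithms of the reaction speeds are random with spread at least $n$. With spread $n^{1-\gamma}$, the problem is PPAD-hard.

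Our results are theoretical, and we have carried out neither numerical experiments nor a rounding error analysis. The number $\chi$ can be exponential in the size of the network, and a spread of order $n$ exceeds what one expects in a genome-scale model. Theorem~\ref{thm:global} applies to the models of \cite{AFV}, but Theorem~\ref{thm:average} does not explain the running times observed there. By Theorem~\ref{thm:hard}, such an explanation would have to use further structure of metabolic networks, and identifying that structure is a natural next step. It also remains open to find the best power of $\chi$ in $\sigma_0$ and to extend the analysis to weakly reversible networks.

\begin{thebibliography}{99}\small

\bibitem{AAFV} M. Ahookhosh, F.J. Arag\'on Artacho, R.M.T. Fleming, and P.T. Vuong. Local convergence of the Levenberg--Marquardt method under H\"older metric subregularity. \emph{Adv. Comput. Math.} 45 (2019).

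\bibitem{AFV} M. Ahookhosh, R.M.T. Fleming, and P.T. Vuong. Finding zeros of H\"older metrically subregular mappings via globally convergent Levenberg--Marquardt methods. arXiv:1812.00818 (2018).

\bibitem{Akle} S. Akle, O. Dalal, R.M.T. Fleming, M. Saunders, N. Taheri, and Y. Ye. Existence of positive steady states for mass conserving and mass-action chemical reaction networks with a single terminal-linkage class. arXiv:1105.2359 (2011).

\bibitem{BP} C. Beltr\'an and L.M. Pardo. Fast linear homotopy to find approximate zeros of polynomial systems. \emph{Found. Comput. Math.} 11 (2011).

\bibitem{Boros} B. Boros. Existence of positive steady states for weakly reversible mass-action systems. \emph{SIAM J. Math. Anal.} 51 (2019).

\bibitem{BC} P. B\"urgisser and F. Cucker. On a problem posed by Steve Smale. \emph{Ann. of Math.} 174 (2011).

\bibitem{CMY} S.-N. Chow, J. Mallet-Paret, and J.A. Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one. \emph{Math. Comp.} 32 (1978).

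\bibitem{CHW} G. Craciun, J.W. Helton, and R.J. Williams. Homotopy methods for counting reaction network equilibria. \emph{Math. Biosci.} 216 (2008).

\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. In \emph{Proc. 63rd IEEE Symposium on Foundations of Computer Science} (2022).

\bibitem{ENV} F. Ekbatani, B. Natura, and L.A. V\'egh. Circuit imbalance measures and linear programming. In \emph{Surveys in Combinatorics 2022}, Cambridge University Press.

\bibitem{FMSYP} R.M.T. Fleming, C.M. Maes, M.A. Saunders, Y. Ye, and B.\O. Palsson. A variational principle for computing nonequilibrium fluxes and potentials in genome-scale biochemical networks. \emph{J. Theoret. Biol.} 292 (2012).

\bibitem{FT12} R.M.T. Fleming and I. Thiele. Mass conserved elementary kinetics is sufficient for the existence of a non-equilibrium steady state concentration. \emph{J. Theoret. Biol.} 314 (2012).

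\bibitem{FT26} R.M.T. Fleming and I. Thiele. Variational kinetics: elementary reaction kinetics via conic optimisation. arXiv:2607.25217 (2026).

\bibitem{GR} A.N. Gorban and O. Radulescu. Dynamic and static limitation in multiscale reaction networks, revisited. \emph{Adv. Chem. Eng.} 34 (2008).

\bibitem{LDB} S. Liang, P. De Los Rios, and D.M. Busiello. Thermodynamic space of chemical reaction networks. arXiv:2407.11498 (2024).

\bibitem{Loj} S. \L{}ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES, 1965.

\bibitem{Mal} G. Malajovich. Complexity of sparse polynomial solving: homotopy on toric varieties and the condition metric. \emph{Found. Comput. Math.} 19 (2019).

\bibitem{MVV} K. Mulmuley, U.V. Vazirani, and V.V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7 (1987).

\bibitem{Reis} M.S. Reis. Finding steady-state solutions for ODE systems of zero, first and homogeneous second-order chemical reactions is NP-hard. arXiv:1803.00618 (2018).

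\bibitem{Rock} R.T. Rockafellar. The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and its Applications}, University of North Carolina Press, 1969.

\bibitem{Shub} M. Shub. Complexity of Bezout's theorem VI: geodesics in the condition (number) metric. \emph{Found. Comput. Math.} 9 (2009).

\bibitem{Stewart} G.W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.} 112 (1989).

\bibitem{Todd} M.J. Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Oper. Res.} 38 (1990).

\bibitem{YF} N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg--Marquardt method. \emph{Computing Suppl.} 15 (2001).

\end{thebibliography}
\end{document}
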